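# LOWER BOUNDS FOR METHODS BASED ON THE MINIMAXIMUM PRINCIPLE IN LINEAR-CONVEX OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds are proved for the number of instantaneous saddle point problems that must be solved to find an $\varepsilon$-optimal control for a linear system with convex costs. The linear data are known. The cost functions are unknown and independent of time, the primal and dual control sets lie in unit cubes, and all other computation is free. For every $\theta<1$ there are linear data, in a dimension depending only on $\theta$, for which at least $\varepsilon^{-\theta}$ saddle points are needed as $\varepsilon\to0$, even with randomization. The only time dependence in these data is an affine variation of the matrix coupling the primal and dual controls. For Lipschitz data, $O(\varepsilon^{-1}\log\varepsilon^{-1})$ saddle points always suffice. If the coupling matrix is constant and the other data have Lipschitz derivatives, $O(\varepsilon^{-1/2}\log\varepsilon^{-1})$ suffice in every fixed dimension, and the exponent $1/2$ is sharp.

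**Keywords:** convex optimal control, minimaximum principle, oracle complexity, lower bounds, discretization, Heisenberg group

## 1. Introduction

This paper concerns the limits of computation with the minimaximum principle of Rockafellar [**1**]. That principle characterizes optimal controls of a linear system with convex costs by a finite-dimensional saddle point condition at almost every instant, and it is proposed in [**1**] as a starting point for algorithms. An algorithm can solve only finitely many of these saddle point problems. We ask how many it needs.

Our main purpose is to show that the answer can depend on the time variation of a single matrix, the one through which the control enters the penalty term. When that matrix is constant and the remaining data are smooth, about $\varepsilon^{-1/2}$ saddle points give accuracy $\varepsilon$, however irregular the convex costs and the optimal controls may be. When it varies, even affinely, the exponent can come arbitrarily close to the value 1 associated with first-order discretization.

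We take the model of [**1**] on the interval $[-1,1]$, with cost functions that do not depend on time:

$$(\mathcal P)\qquad\begin{aligned}\text{minimize }F(u)={}&\int_{-1}^1[\langle p_t,u_t\rangle+\varphi(u_t)+\psi(q_t-C_tx_t-D_tu_t)-\langle c_t,x_t\rangle]\,dt\\&+\langle p_e,u_e\rangle+\varphi_e(u_e)+\psi_e(q_e-C_ex_1-D_eu_e)-\langle c_e,x_1\rangle,\\ \text{where }\dot x_t={}&A_tx_t+B_tu_t+b_t\ \text{ a.e.},\qquad x_{-1}=B_eu_e+b_e.\end{aligned}$$

A control $u$ consists of an essentially bounded function $t\mapsto u_t\in\mathbb R^k$ and a vector $u_e\in\mathbb R^{k_e}$. States lie in $\mathbb R^n$, and $\psi,\psi_e$ are functions on $\mathbb R^l,\mathbb R^{l_e}$. The coefficient vectors and matrices will be called the *linear data*. We always assume:

(H1) $\varphi,\varphi_e,\psi,\psi_e$ are lower semicontinuous, proper and convex, and the effective domains of $\varphi,\varphi_e,\psi^*,\psi_e^*$ lie in the cubes $[-1,1]^k$, $[-1,1]^{k_e}$, $[-1,1]^l$, $[-1,1]^{l_e}$.

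(H2) The linear data are continuous in $t$.

Asterisks denote conjugates [**2**] or transposes. These conditions imply assumptions (A1)–(A4) of [**1**], so the full duality theory of that paper applies. Two stronger forms of (H2) will be compared:

(H3) The linear data are Lipschitz continuous in $t$.

(H4) The linear data have Lipschitz continuous derivatives, and $D_t$ is constant.

Define

$$J_t(u,v)=\langle p_t,u\rangle+\langle q_t,v\rangle-\langle v,D_tu\rangle+\varphi(u)-\psi^*(v),$$

and define $J_e$ in the same way from the endpoint data. In a *basic call*, one chooses $t,r,s$ and receives a saddle point $(u,v)$ of

$$J_t(u,v)-\langle r,u\rangle-\langle s,v\rangle\quad\text{on }\operatorname{dom}\varphi\times\operatorname{dom}\psi^*,\tag{1.1}$$

together with the numbers $\varphi(u)$ and $\psi^*(v)$. The minimaximum principle involves the case $r=B_t^*y_t$, $s=C_tx_t$, with $y$ the dual trajectory.

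In a *general call*, one chooses any continuous convex-concave function $\chi$ on $[-1,1]^k\times[-1,1]^l$ and receives the same information for $\varphi(u)-\psi^*(v)+\chi(u,v)$. General calls supply values and subgradients of the Hamiltonian, of $\varphi^*$ and of $\psi$, as well as proximal steps. Both kinds of call may also be made for the endpoint functions.

A *method* knows the linear data and $\varepsilon$, and learns about the cost functions only through adaptively chosen calls. It must produce a control with $F(u)\le\inf(\mathcal P)+\varepsilon$ for all costs satisfying (H1), whichever saddle points are returned. Only calls are counted, and no claim is made about running time.

Let $N_+(\varepsilon)$ be the least worst-case number of calls for a deterministic method using basic calls. Let $N_-(\varepsilon)$ be the same for a randomized method that uses general calls and succeeds on each instance with probability at least $1/2$. Then $N_-\le N_+$. Our lower bounds are for $N_-$ and our upper bounds for $N_+$. Constants in $O(\cdot)$ depend only on the linear data, including their dimensions.

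The main result, Theorem 3.3, provides for each integer $\mu\ge1$ linear data with $k=l=100\mu^3+5$, with $D_t$ affine in $t$ and everything else zero, such that

$$N_-(\varepsilon)\ge\varepsilon^{-\mu/(\mu+9)}\quad\text{for all small }\varepsilon .$$

Theorem 5.2 shows that $N_+(\varepsilon)$ is $O(\varepsilon^{-1}\log\varepsilon^{-1})$ under (H3) and $O(\varepsilon^{-1/2}\log\varepsilon^{-1})$ under (H4). In particular, smooth time variation in the dynamics cannot have the effect that $D_t$ has. With the examples of §2, these results determine the best exponents valid in all dimensions: there is none under (H2), it is $1$ under (H3), and it is $1/2$ under (H4). We do not determine the exact exponent under (H3) in each separate dimension.

The framework of counting calls is that of Nemirovski and Yudin [**3**], in which convex programs of fixed finite dimension cost $O(\log\varepsilon^{-1})$ calls. The exponent $d/2$ for approximating convex functions of $d$ variables is classical [**4**], and Corollary 2.3 only adapts the usual construction to our calls. For one-parameter convex programs, piecewise constant approximate solution paths with $O(\varepsilon^{-1})$ pieces are studied in [**5**], and with $O(\varepsilon^{-1/2})$ pieces under concave dependence on the parameter in [**6**]. Lower bounds on the number of constant pieces do not restrict methods that interpolate, and ours do.

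Second-order discretizations of control problems are known under smoothness, coercivity and regularity conditions [**7**], and for linear systems with terminal cost [**8**]. Theorem 4.3 allows nonsmooth running costs in state and control jointly, and it requires no regularity of optimal controls. The discretized problem is solved by a variant of a theorem of Dong, Jiang, Lee, Padmanabhan and Ye [**9**].

## 2. Hidden signs.

Each lower bound will be obtained by making a method guess a string of signs, a standard approach in oracle complexity; cf. [**10**]. We first check that a general call reveals little about a polytope. The saddle points in a call form a product of closed convex sets. We call a saddle point *minimal* if each of its two components has least Euclidean norm.

**Proposition 2.1.** *Let $U\subset\mathbb R^k$ be a polytope, let $S\subset\mathbb R^l$ be finite and nonempty, and let $\chi$ be continuous and convex-concave. The minimal saddle point of $\chi$ on $U\times\operatorname{co}S$ is also its minimal saddle point on $U\times\operatorname{co}S'$ for some $S'\subset S$ having at most $(k+1)(l+1)$ elements.*

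**Proof.** Let $(\bar u,\bar v)$ be the minimal saddle point and $\bar\chi$ the saddle value. By Carathéodory's theorem, $\operatorname{co}S$ is the union of the convex hulls $\Sigma$ of subsets of $S$ with at most $l+1$ elements. The optimal vectors $u$ form the intersection of the convex sets
$$U_\Sigma=\{u\in U\mid\chi(u,v)\le\bar\chi\text{ for all }v\in\Sigma\}.$$
This intersection is nonempty and misses $\{u\mid |u|<|\bar u|\}$. By Helly's theorem, at most $k$ of the sets $U_\Sigma$ already have an intersection missing that ball. Let $S'$ consist of the generators of the corresponding sets $\Sigma$ and of one more $\Sigma$ containing $\bar v$.

Then $(\bar u,\bar v)$ is a saddle point on $U\times\operatorname{co}S'$, with value $\bar\chi$. An optimal $u$ for this smaller problem lies in the selected sets $U_\Sigma$, so $|u|\ge|\bar u|$. An optimal $v$ for it is optimal in the original problem, so $|v|\ge|\bar v|$. $\square$

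Write $u=(\hat u,w)$ with $w\in\mathbb R$. We call the linear data *static* if

$$q_t=(\hat q_t,0),\qquad D_t=\operatorname{diag}(\hat D_t,1),$$

and all the other linear data vanish. For such data put
$$\Pi_t(\hat u,\hat v)=\langle\hat v,\hat q_t-\hat D_t\hat u\rangle .$$
The case $k=1$, where $\hat u$ is absent, is allowed.

**Theorem 2.2.** *Let the data be static. Suppose there are points $\hat u_i\in[-1,1]^{k-1}$ and $\hat v_i\in[-1,1]^{l-1}$, disjoint measurable sets $I_i\subset[-1,1]$ of measure at least $\tau>0$, for $i=1,\dots,m$, and a number $\gamma\in(0,1]$, such that*

$$\Pi_t(\hat u_i,\hat v_j)+2\gamma\le\Pi_t(\hat u_i,\hat v_i)\le\Pi_t(\hat u_j,\hat v_i)\quad\text{for }t\in I_i,\ j\ne i.\tag{2.1}$$

*Then*
$$N_-(\varepsilon)\ge\frac{m-6}{8(k+1)(l+1)\log 2m}\quad\text{whenever }\varepsilon\le\gamma\tau m/4 .$$

**Proof.** Let $\varphi$ be the indicator of $U=\operatorname{co}\{\hat u_1,\dots,\hat u_m\}\times[-1,1]$, and let $\varphi_e,\psi_e^*$ be indicators of the origin. For $\sigma\in\{-1,1\}^m$, let $\psi^*$ be the indicator of the convex hull of the points $(\hat v_j,\gamma\sigma_j)$. Then (H1) holds, and the running cost of $(\hat u,w)\in U$ is
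$$\max_j\{\Pi_t(\hat u,\hat v_j)-\gamma\sigma_jw\}.$$
For $t\in I_i$, condition (2.1) shows that this is at least $\Pi_t(\hat u_i,\hat v_i)-\gamma\sigma_iw$, and that it equals $\Pi_t(\hat u_i,\hat v_i)-\gamma$ at $(\hat u_i,\sigma_i)$. Replacing a feasible control by $(\hat u_i,\sigma_i)$ on each $I_i$, we find that

$$F(u)-\inf(\mathcal P)\ge\gamma\sum_i\int_{I_i}(1-\sigma_iw_t)\,dt .$$

Guess $\sigma_i$ to be the sign of $\int_{I_i}w_t\,dt$, with ties settled by $+1$. Each wrong guess contributes at least $\gamma\tau$ on the right, and all contributions are nonnegative. An $\varepsilon$-optimal control therefore gives at most $m/4$ wrong guesses. By Hoeffding's inequality, a fixed control is $\varepsilon$-optimal for at most a fraction $e^{-m/8}$ of the strings $\sigma$.

Let every call return the minimal saddle point, and put $\nu=(k+1)(l+1)$. Endpoint calls do not depend on $\sigma$. By Proposition 2.1, the answer to any other call is determined by at most $\nu$ of the $2m$ points $(\hat v_j,\pm\gamma)$. A deterministic method making at most $N$ calls thus has at most $(2m)^{\nu N}$ possible outputs. For uniformly random $\sigma$ it succeeds with probability at most $(2m)^{\nu N}e^{-m/8}$. Averaging gives the same bound for randomized methods. If this bound is at least $1/2$, then $\nu N\log2m\ge m/8-\log2$. $\square$

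**Corollary 2.3.** *For each $d\ge1$ there are data satisfying (H2), with $k=1$, $l=d+2$ and only $q_t$ depending on $t$, and a constant $c>0$, such that*
$$N_-(\varepsilon)\ge c\,\varepsilon^{-d/2}/\log\varepsilon^{-1}\quad\text{for small }\varepsilon .$$
*For $d=1$ the same bound holds for certain constant data with $n=k=1$.*

**Proof.** Let $z:[0,1]\to[0,1]^d$ be a continuous, measure-preserving Peano curve, extended continuously to $[-1,1]$. Take $\hat q_t=(z_t,d)$. Divide $[0,1]^d$ into $m=b^d$ equal cubes, and associate with each center $a$ the point $\hat v_a=(a,-|a|^2/(2d))$. Then
$$\Pi_t(\hat v_a)=\tfrac12(|z_t|^2-|z_t-a|^2).$$
Let $I_a$ be the set of $t\in[0,1]$ for which every coordinate of $z_t-a$ has absolute value at most $1/(4b)$. Theorem 2.2 applies with $\tau=(2b)^{-d}$ and $\gamma=1/(8b^2)$, and we may choose $b$ of order $\varepsilon^{-1/2}$.

For $d=1$ take $z_t=t$. The same functional $F$ then arises from constant data, on generating $t$ as the state of $\dot x_t=1$, $x_{-1}=-1$. $\square$

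The next example shows that the smoothness in (H4) cannot be relaxed to Lipschitz continuity. It uses a grid with a different scale in each coordinate.

**Theorem 2.4.** *For each $d\ge1$ there are data satisfying (H3), with $k=1$, $l=d+2$ and only $q_t$ depending on $t$, such that*
$$\liminf_{\varepsilon\to0}\frac{\log N_-(\varepsilon)}{\log\varepsilon^{-1}}\ge1-2^{-d}.$$

**Proof.** We use static data with $\hat q_t=(z_t,1)$, where $z_t=0$ for $t\le0$. To define $z$ on $[1/(j+1),1/j]$, let $\lambda$ be the length of this interval and set
$$b=2^j,\qquad m_i=b^{2^{d-i}}\ \ (1\le i\le d),\qquad m=m_1\cdots m_d=b^{2^d-1},\qquad\theta=\lambda/m_1^2 .$$
For integer vectors $a$ with $0\le a_i<m_i$ define
$$z^a=\theta(m_1a_1,\dots,m_da_d),\qquad\hat v_a=(a_1/m_1,\dots,a_d/m_d,-\theta|a|^2/2).$$
Since $\sum m_i^2\le2m_1^2$, the points $\hat v_a$ lie in the unit cube. Moreover
$$\langle\hat v_{a'},(z^a,1)\rangle=\tfrac\theta2(|a|^2-|a-a'|^2).\tag{2.2}$$

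Join the points $z^a$ in lexicographic order, starting from the origin and returning to it. Coordinate $i$ rises and falls $m_1\cdots m_{i-1}$ times over a range shorter than $\theta m_i^2$. Because $m_1\cdots m_{i-1}m_i^2=m_1^2$, the path has length at most $2d\lambda$. Let $z_t$ rest for time $\tau=\lambda/(2m)$ at each $z^a$ and travel at speed at most $4d$ in between. This defines a Lipschitz function on $[-1,1]$.

By (2.2), Theorem 2.2 applies with $\gamma=\theta/4$, and so for $\varepsilon\le\lambda^2b^{-2^d}/32$. Since $\lambda=1/(j(j+1))$, choosing the largest admissible $j$ for each $\varepsilon$ gives the assertion. $\square$

## 3. Affine variation of the coupling matrix.

To see what distinguishes $D_t$ from the other data, let $(u,v)$ and $(u',v')$ be saddle points of $J_t$ and $J_{t'}$, where $t<t'$. Suppose first that the only variation is $q_t=q^0+tq^1$. The slacks in the saddle point inequalities comparing these two pairs then add up to $(t'-t)\langle q^1,v'-v\rangle$. The second factor telescopes. Along $m$ equally spaced times, the average slack between neighbors is therefore $O(m^{-2})$.

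If the only variation is $D_t=D^0+tD^1$, the second factor becomes
$$\langle v,D^1u'\rangle-\langle v',D^1u\rangle .$$
This is a skew form in the two pairs, and it need not telescope. We shall construct long bounded sequences on which a skew form is positive, and much larger than $1/m$, for every ordered pair.

The starting point is a low-rank approximation of the matrix of an ordering. Such approximations are known [**11**]; we give a proof in the skew form needed here.

**Proposition 3.1.** *Let $\mu\ge1$ be an integer and $d=50\mu^3$. There are a skew bilinear form $\omega$ on $\mathbb R^d$ and vectors $e_\alpha\in[-\frac15,\frac15]^d$, indexed by $\alpha\in\{0,1\}^\mu$, such that*
$$1\le\omega(e_\alpha,e_\beta)\le2\quad\text{whenever }\alpha<\beta\text{ lexicographically}.$$

**Proof.** Put $R=25\mu^2$. To each binary word $\pi$ of length less than $\mu$ assign a vector $y_\pi\in\mathbb R^R$. All coordinates of these vectors are independent and equal to $\pm R^{-1/2}$ with equal probability. Regard $a\in\mathbb R^d$ as $\mu$ pairs $(a_i',a_i'')$ of vectors in $\mathbb R^R$, and let
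$$\omega(a,\tilde a)=\tfrac32\sum_i\big(\langle a_i',\tilde a_i''\rangle-\langle a_i'',\tilde a_i'\rangle\big).$$
Write $\alpha[i]$ for the word $\alpha_1\cdots\alpha_{i-1}$, and let the $i$th pair of $e_\alpha$ be $(y_{\alpha[i]},\alpha_iy_{\alpha[i]})$. Then
$$\omega(e_\alpha,e_\beta)=\tfrac32\sum_i(\beta_i-\alpha_i)\langle y_{\alpha[i]},y_{\beta[i]}\rangle .$$

Suppose $\alpha<\beta$. The terms of the sum before the first difference vanish, and the term at the first difference is $1$. The later terms add up to at most $\mu R$ independent symmetric variables $\pm1/R$. By Hoeffding's inequality, their sum exceeds $1/3$ in absolute value with probability at most $2e^{-25\mu/18}$. There are fewer than $4^\mu/2$ pairs $\alpha<\beta$, and $25/18>\log4$. Some choice of the vectors therefore avoids all these events. $\square$

We now repeat this configuration on smaller and smaller scales without increasing the dimension. The maps used are similarities of the Heisenberg-type group determined by $\omega$. The resulting ordered sets are discrete relatives of the fractal vertical curves studied by Antonelli and Young [**12**], although no result about those curves is needed.

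**Proposition 3.2.** *With $\mu$ and $d$ as above, there is a skew bilinear form $\Omega$ on $\mathbb R^{d+2}$ with the following property. For every integer $r\ge1$ there are $m=2^{\mu r}$ points $g_i\in[-1,1]^{d+2}$ such that*
$$\Omega(g_i,g_j)\ge400^{-r}\quad\text{whenever }i<j .$$

**Proof.** Define
$$\Omega\big((a,\zeta,h),(a',\zeta',h')\big)=\omega(a,a')+h\zeta'-h'\zeta .$$
Let $\lambda=1/20$, and on the hyperplane $h=1$ define
$$T_\alpha(a,\zeta,1)=\big(e_\alpha+\lambda a,\ \lambda^2\zeta-\lambda\omega(e_\alpha,a),\ 1\big).$$
For $g=(a,\zeta,1)$ and $g'=(a',\zeta',1)$, expansion gives

$$\Omega(T_\alpha g,T_\beta g')=\omega(e_\alpha,e_\beta)+\lambda\,\omega(e_\alpha-e_\beta,a+a')+\lambda^2\Omega(g,g').\tag{3.1}$$

Let the $g_i$ be the points $T_{\alpha^1}\cdots T_{\alpha^r}(0,0,1)$, listed in the lexicographic order of $(\alpha^1,\dots,\alpha^r)$. At every stage of this construction, $a$ is a finite sum $e_{\beta^0}+\lambda e_{\beta^1}+\cdots$. Hence $a\in[-1,1]^d$, and $\lambda|\omega(e_\alpha,a)|\le2/19$ for every $\alpha$. Induction then gives $|\zeta|\le1$.

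The middle term in (3.1) has absolute value at most $8/19$. Since $2+8/19+3/400<3$, another induction shows that $|\Omega(g,g')|\le3$ for any two points of the same stage. For such points, (3.1) yields
$$\Omega(T_\alpha g,T_\beta g')\ge1-\tfrac8{19}-\tfrac3{400}>\tfrac12\quad(\alpha<\beta),\qquad\Omega(T_\alpha g,T_\alpha g')=\lambda^2\Omega(g,g').$$
If $i<j$, the sequences defining $g_i$ and $g_j$ have a common initial segment of length at most $r-1$. Thus $\Omega(g_i,g_j)\ge\frac12\lambda^{2(r-1)}\ge400^{-r}$. $\square$

**Theorem 3.3.** *For every integer $\mu\ge1$ there are square matrices $D^0,D^1$ of size $k=l=100\mu^3+5$ such that, when $D_t=D^0+tD^1$ and all the other linear data vanish,*
$$N_-(\varepsilon)\ge\varepsilon^{-\mu/(\mu+9)}\quad\text{for all sufficiently small }\varepsilon .$$
*The bound persists if $\varphi$ is the indicator of a polytope disclosed to the method and $\psi$ is known to be the support function of a polytope.*

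**Proof.** Take $\Omega$ from Proposition 3.2. Write $\hat u=(u',u'')$ and $\hat v=(v',v'')$ with components in $\mathbb R^{d+2}$. Let $\hat q_t=0$, and define $\hat D_t$ by
$$\Pi_t(\hat u,\hat v)=t\,\Omega(u',v')-\tfrac12\Omega(u'',v')-\tfrac12\Omega(u',v'').$$
These static data have the stated form, with $k=l=2d+5$, and they do not depend on $\varepsilon$.

Given $r$, take the points $g_1,\dots,g_m$ of Proposition 3.2 and set
$$t_i=\frac{i-\frac12}m,\qquad\hat u_i=\hat v_i=(g_i,t_ig_i),\qquad I_i=\Big[t_i-\frac1{4m},\,t_i+\frac1{4m}\Big].$$
Then
$$\Pi_t(\hat u_i,\hat v_j)=\Big(t-\frac{t_i+t_j}2\Big)\Omega(g_i,g_j)=-\Pi_t(\hat u_j,\hat v_i),$$
which vanishes for $i=j$. For $t\in I_i$ and $j\ne i$, the two factors have opposite signs, and their absolute values are at least $1/(4m)$ and $400^{-r}$. Condition (2.1) therefore holds with $\gamma=400^{-r}/(8m)$ and $\tau=1/(2m)$. Theorem 2.2 gives

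$$N_-(\varepsilon)\ge\frac{2^{\mu r}-6}{8(k+1)^2(\mu r+1)\log2}\quad\text{whenever }\varepsilon\le\frac{(400\cdot2^\mu)^{-r}}{64}.$$

Choose the largest admissible $r$. The lower bound is then of order $\varepsilon^{-\mu/(\mu+\log_2400)}/\log\varepsilon^{-1}$, and $\log_2400<9$. The last assertion holds because the proof of Theorem 2.2 uses only costs of that kind, with $\varphi$ independent of $\sigma$. $\square$

## 4. Discretization by averaging.

We turn to upper bounds for arbitrary dynamics. By Jensen's inequality, averaging a function of time with a doubly stochastic kernel does not increase its $\varphi$-integral or its $\psi$-integral. We need a kernel that factors through few nodes and almost commutes with integration. The Jackson-type kernels for Legendre series, familiar in approximation theory on the sphere [**13**], have both properties.

**Proposition 4.1.** *For each integer $m\ge1$ there is a symmetric polynomial $K(t,\tau)$, of degree less than $3m$ in each variable, such that $K(t,\cdot)$ is a probability density on $[-1,1]$ for each $t\in[-1,1]$. If $X_t$ has this density, then for some $\delta=O(m^{-2})$ and all $t\in(-1,1)$,*

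$$|\mathbb EX_t-t|\le\delta,\qquad\mathbb E(X_t-t)^2\le2\delta,\tag{4.1}$$

$$\int_{-1}^1\big|\mathbb P(X_t>\tau)-\mathbb P(X_\tau<t)\big|\,d\tau\le6\delta .\tag{4.2}$$

**Proof.** Let $\rho$ be the probability density on $[-1,1]$ for which $\rho(\cos\theta)$ is proportional to $[\sin(m\theta/2)/\sin(\theta/2)]^6$. It is a polynomial of degree $3(m-1)$. The quotient of sines is at most $\min\{m,\pi/\theta\}$ in absolute value on $(0,\pi]$, and at least $2m/\pi$ on $(0,\pi/m]$. The normalizing integral is thus at least of order $m^4$, while the integral with the additional factor $1-\cos\theta$ is $O(m^2)$. Hence
$$\delta:=\int_{-1}^1(1-a)\rho(a)\,da=O(m^{-2}).$$

For $t,a\in(-1,1)$ and $\phi$ uniform on $[0,\pi]$, put
$$X_{t,a}=ta+\sqrt{(1-t^2)(1-a^2)}\,\cos\phi,\qquad\Delta=1-t^2-\tau^2-a^2+2t\tau a .$$
The density of $X_{t,a}$ at $\tau$ is $1/(\pi\sqrt\Delta)$ where $\Delta>0$, and zero elsewhere. It is symmetric in $(t,\tau,a)$. Let $X_t=X_{t,a}$ with $a$ drawn independently from $\rho$. By the symmetry, $X_t$ has density $K(t,\tau)=\mathbb E\rho(X_{t,\tau})$. Odd powers of $\cos\phi$ have mean zero, so $K$ is a symmetric polynomial of the required degree. The estimates (4.1) follow from $\mathbb EX_{t,a}=ta$ and
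$$\mathbb E(X_{t,a}-t)^2=t^2(1-a)^2+\tfrac12(1-t^2)(1-a^2)\le2(1-a).$$

For (4.2), fix $a$. Where $\Delta>0$ we have
$$\mathbb P(X_{t,a}>\tau)=\frac1\pi\operatorname{arccot}\frac{\tau-ta}{\sqrt\Delta},\qquad\mathbb P(X_{\tau,a}<t)=\frac1\pi\operatorname{arccot}\frac{\tau a-t}{\sqrt\Delta},$$
with $\operatorname{arccot}$ taking values in $(0,\pi)$. The numerators differ by $(t+\tau)(1-a)$. The probabilities therefore differ by at most $2(1-a)/(\pi\sqrt\Delta)$, whose integral in $\tau$ is $2(1-a)$.

Where $\Delta<0$, the two probabilities are the indicators of $\tau-ta<0$ and $\tau a-t<0$. They can differ only if $|\tau-ta|\le2(1-a)$, which contributes at most $4(1-a)$. Averaging over $a$ gives (4.2). $\square$

Write $(Kf)_t=\int K(t,\tau)f_\tau\,d\tau$. When applied to a control, $K$ leaves $u_e$ unchanged. Express the objective as
$$F(u)=\Lambda(u)+\int_{-1}^1[\varphi(u_t)+\psi(s_t[u])]\,dt+\varphi_e(u_e)+\psi_e(s_e[u]),$$
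where $\Lambda$, $s[\cdot]$ and $s_e[\cdot]$ are affine and determined by the linear data. From now on, let $\kappa=1$ under (H3) and $\kappa=2$ under (H4).

**Proposition 4.2.** *Under (H3) or (H4), uniformly over controls with $u_t$ and $u_e$ in the unit cubes,*
$$\|s[Ku]-Ks[u]\|_{L^1}+|s_e[Ku]-s_e[u]|+|\Lambda(Ku)-\Lambda(u)|=O(m^{-\kappa}).$$

**Proof.** Let $Z_t$ be a fundamental matrix for $A_t$. Variation of constants gives
$$s_t[u]=h_t-D_tu_t-(\mathcal Vu)_t,\qquad(\mathcal Vu)_t=\int_{-1}^t\Xi(t,\tau)u_\tau\,d\tau,\qquad\Xi(t,\tau)=C_tZ_tZ_\tau^{-1}B_\tau,$$
where $h$ depends affinely on $u_e$. The pair $(\Lambda(u),s_e[u])$ is an affine function of $u_e$ plus a term $\int W_\tau u_\tau\,d\tau$. The functions $h,W,\Xi$ are Lipschitz under (H3) and have Lipschitz derivatives under (H4), with uniform bounds. For $\Xi$ this holds on the whole square.

By (4.1) and Taylor's formula, $Kh-h$ and $KW-W$ are uniformly $O(m^{-\kappa})$. This disposes of $h$. It also disposes of $\Lambda$ and $s_e$, since $\int W(Ku-u)=\int(KW-W)u$. Next,

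$$(K(Du))_t-D_t(Ku)_t=\mathbb E[(D_{X_t}-D_t)u_{X_t}]\tag{4.3}$$

is $O(m^{-1})$ under (H3) and vanishes under (H4).

By the symmetry of $K$, the operator $K\mathcal V-\mathcal VK$ has kernel
$$\Xi(t,\tau)\big[\mathbb P(X_t>\tau)-\mathbb P(X_\tau<t)\big]+R_1-R_2,$$
where
$$R_1=\mathbb E\big[(\Xi(X_t,\tau)-\Xi(t,\tau))1_{X_t>\tau}\big],\qquad R_2=\mathbb E\big[(\Xi(t,X_\tau)-\Xi(t,\tau))1_{X_\tau<t}\big].$$
It suffices to bound this kernel in $L^1$ of the square. The first term contributes $O(\delta)$ by (4.2). Under (H3), $R_1$ and $R_2$ are $O(\sqrt\delta)$ by (4.1).

Under (H4), replace the indicator in $R_1$ by $1_{t>\tau}$. The resulting expression is $O(\delta)$ by Taylor's formula. The two indicators differ only for $\tau$ between $t$ and $X_t$, so the error of the replacement, integrated in $\tau$, is $O(\mathbb E|X_t-t|^2)=O(\delta)$. The same argument with the variables exchanged applies to $R_2$. $\square$

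Let $\tau_i$ and $w_i>0$ be the nodes and weights of Gauss–Legendre quadrature with $3m$ points. It is exact for polynomials of degree less than $6m$, so

$$\sum_iw_iK(t,\tau_i)=1,\qquad\sum_iw_iK(t,\tau_i)(Kf)_{\tau_i}=(K^2f)_t .\tag{4.4}$$

Let $\xi$ consist of $3m$ blocks $(u^i,s^i)\in\mathbb R^k\times\mathbb R^l$ and one endpoint block $(u^e,s^e)$. Define
$$u^\xi_t=\sum_iw_iK(t,\tau_i)u^i,\qquad u_e^\xi=u^e,\qquad s^\xi_t=\sum_iw_iK(t,\tau_i)s^i,$$
$$\Theta(\xi)=\Lambda(u^\xi)+\sqrt l\,\|s[u^\xi]-s^\xi\|_{L^1}+\sqrt{l_e}\,|s_e[u^\xi]-s^e|,$$
$$\Phi(\xi)=\Theta(\xi)+\sum_iw_i[\varphi(u^i)+\psi(s^i)]+\varphi_e(u^e)+\psi_e(s^e).$$
The function $\Theta$ is convex and depends only on the linear data. Its Lipschitz constant in each block is $O(1)$, because $\int w_iK(t,\tau_i)\,dt=w_i\le2$.

**Theorem 4.3.** *Assume (H1) and either (H3) or (H4). Then $F(u^\xi)\le\Phi(\xi)$ for every $\xi$. If $\mathbb B$ is the set of $\xi$ whose blocks have norm at most $R$, where $R$ is sufficiently large in terms of the linear data alone, then*
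$$\inf_{\mathbb B}\Phi\le\inf(\mathcal P)+O(m^{-\kappa}).\tag{4.5}$$

**Proof.** By (H1), $\psi$ and $\psi_e$ have Lipschitz constants $\sqrt l$ and $\sqrt{l_e}$. The first assertion follows from this, convexity and the first identity in (4.4).

Let $F(u)<\infty$, so that $u$ has values in the unit cubes. Choose
$$u^i=(Ku)_{\tau_i},\qquad s^i=(Ks[u])_{\tau_i},\qquad u^e=u_e,\qquad s^e=s_e[u].$$
These blocks are uniformly bounded. Jensen's inequality and (4.4) give
$$\sum_iw_i[\varphi(u^i)+\psi(s^i)]\le\int_{-1}^1[\varphi(u_t)+\psi(s_t[u])]\,dt .$$
Moreover $u^\xi=K^2u$ and $s^\xi=K^2s[u]$. Apply Proposition 4.2 to both $u$ and $Ku$, noting that $K$ does not increase $L^1$ norms. The result is $\Theta(\xi)=\Lambda(u)+O(m^{-\kappa})$. Hence $\Phi(\xi)\le F(u)+O(m^{-\kappa})$. $\square$

## 5. Sharpness of the exponents.

It remains to minimize $\Phi$ with a number of calls nearly proportional to the number of blocks. A bound of this type for subgradient calls is due to Dong et al. [**9**], who also use inner and outer models of each block and a volume potential. We prove a self-dual version that accepts the information provided by (1.1). We use Grünbaum's inequality in the following form: a log-concave probability density gives mass at least $1/e$ to every closed half-space containing its mean [**14**].

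**Proposition 5.1.** *Let $\Phi(\xi)=\Theta(\xi)+\sum_{i=1}^Mf_i(\xi_i)$, where each block $\xi_i$ has dimension at most $d$ and each $f_i$ is lower semicontinuous, proper and convex. Let $\Theta$ be a known convex function satisfying $|\Theta(\xi)-\Theta(\xi')|\le R\sum_i|\xi_i-\xi_i'|$, with $R>0$. Denote by $\mathbb B_i$ the closed ball of radius $R$ about $0$ in block $i$, and by $\mathbb B$ the product of these balls.*

*Suppose that for some $R'\ge R$, a call at $(z^0,h^0)\in\mathbb B_i\times\mathbb B_i$ returns $z$, $h$ and $f_i(z)$ with*
$$h\in\partial f_i(z),\qquad\langle z-z^0,h-h^0\rangle\le0,\qquad|z|,|h|\le R'.\tag{5.1}$$
*Then a deterministic method finds $\hat\xi$ with $\Phi(\hat\xi)\le\inf_{\mathbb B}\Phi+\varepsilon$ in at most $c_dM\log(2+MR'^2/\varepsilon)$ calls, where $c_d$ depends only on $d$.*

**Proof.** Begin with one call in each block. Every answer also determines $f_i^*(h)=\langle z,h\rangle-f_i(z)$. Taking maxima over the answers received so far in block $i$, put
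$$\alpha_i=\max\{\langle h,\cdot\rangle-f_i^*(h)\}\le f_i,\qquad\beta_i=\max\{\langle z,\cdot\rangle-f_i(z)\}\le f_i^* .$$
Let $\eta_0=4R'^2$ and $0<\eta\le\eta_0$. For $\alpha$ equal to either $\alpha_i$ or $\beta_i$, define
$$\alpha^0(g)=\max_{y\in\mathbb B_i}\{\langle g,y\rangle-\alpha(y)\},\qquad\alpha^\eta(g)=\eta\log\Big(\frac1{\operatorname{vol}\mathbb B_i}\int_{\mathbb B_i}e^{(\langle g,y\rangle-\alpha(y))/\eta}\,dy\Big).$$

Fix $g\in\mathbb B_i$ and let $Y(y)=\alpha^0(g)-\langle g,y\rangle+\alpha(y)$. This function is convex and $2R'$-Lipschitz, with minimum $0$ on $\mathbb B_i$. The function $\alpha^\eta$ is smooth and convex, and $\bar y=\nabla\alpha^\eta(g)$ is the mean of the probability density proportional to $e^{-Y/\eta}$ on $\mathbb B_i$. At $g$ we have

$$\alpha^0-\eta\big(1+d\log(\eta_0/\eta)\big)\le\alpha^\eta\le\alpha^0,\qquad\alpha^{\eta/2}\le\tfrac12(\alpha^\eta+\alpha^0).\tag{5.2}$$

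The first inequality holds because $Y\le\eta$ on the copy of $\mathbb B_i$ shrunk by the factor $\eta/\eta_0$ toward a minimizer of $Y$. The other two follow from $Y\ge0$.

Put $\vartheta=2d+5$. We claim that if an affine function $a$ satisfies

$$a(\bar y)+\alpha^0(g)-\langle g,\bar y\rangle>\vartheta\eta,\tag{5.3}$$

then replacing $\alpha$ by $\max\{\alpha,a\}$ lowers $\alpha^\eta(g)$ by at least $\eta/7$. Shrinking by the factor $1/2$ toward a minimizer of $Y$ shows that $\int e^{-Y/(2\eta)}\le2^d\int e^{-Y/\eta}$. By Markov's inequality, $Y>(\vartheta-1)\eta$ has probability at most $e^{-2}$. By Grünbaum's inequality, (5.3) holds with $y$ in place of $\bar y$ with probability at least $e^{-1}$. Thus $a\ge\alpha+\eta$ with probability at least $e^{-1}-e^{-2}$. The integral defining $\alpha^\eta(g)$ is multiplied by at most
$$1-(e^{-1}-e^{-2})(1-e^{-1})<e^{-1/7},$$
which proves the claim.

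Now consider the potential
$$\Psi=\min_{\xi'\in\mathbb B}\Big\{\Theta(\xi')+\sum_i\beta_i^\eta(\xi_i')\Big\}+\min_g\Big\{\Theta^*(-g)+\sum_i\alpha_i^\eta(g_i)\Big\}.$$
Both minima are attained, since $\operatorname{dom}\Theta^*\subset\mathbb B$. Let $\xi'$ and $g$ be minimizers, and set $g_i'=\nabla\beta_i^\eta(\xi_i')$ and $\xi_i=\nabla\alpha_i^\eta(g_i)$. These points lie in $\mathbb B_i$. The optimality conditions give

$$\Theta(\xi)+\langle g',\xi-\xi'\rangle\ge\Theta(\xi'),\qquad\Theta^*(-g)=-\langle g,\xi\rangle-\Theta(\xi).\tag{5.4}$$

Define
$$\Gamma=\Theta(\xi')+\sum_i\beta_i^0(\xi_i')+\Theta^*(-g)+\sum_i\alpha_i^0(g_i).$$

This number bounds the error of a point available to the method. By the minimax theorem, $\beta_i^0(\xi_i')$ is the minimum of
$$R\,\Big|\xi_i'-\sum_j\lambda_jz^j\Big|+\sum_j\lambda_jf_i(z^j)$$
over convex combinations of the points $z^j$ received in block $i$. Let $\hat\xi_i$ be a minimizing combination. The Lipschitz property of $\Theta$ gives $\Phi(\hat\xi)\le\Theta(\xi')+\sum_i\beta_i^0(\xi_i')$. On $\mathbb B$ we also have $\Phi\ge-\Theta^*(-g)-\sum_i\alpha_i^0(g_i)$. Hence $\Phi(\hat\xi)\le\inf_{\mathbb B}\Phi+\Gamma$.

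Suppose that $\Gamma>2\vartheta M\eta$. By (5.4), the known numbers
$$\Gamma_i=[\alpha_i^0(g_i)-\langle g_i,\xi_i\rangle]+[\beta_i^0(\xi_i')-\langle g_i',\xi_i'\rangle]+\langle g_i',\xi_i\rangle$$
have sum at least $\Gamma$. Choose $i$ with $\Gamma_i>2\vartheta\eta$ and make a call at $(\xi_i,g_i')$. The answer adds affine functions $a$ and $b$ to $\alpha_i$ and $\beta_i$, and by (5.1)
$$a(\xi_i)+b(g_i')=\langle g_i',\xi_i\rangle-\langle z-\xi_i,h-g_i'\rangle\ge\langle g_i',\xi_i\rangle .$$
Consequently (5.3) holds either for $a$ and $\alpha_i$ at $g_i$, or for $b$ and $\beta_i$ at $\xi_i'$. One minimum in $\Psi$ falls by at least $\eta/7$, and the other does not rise.

The method starts with $\eta=\eta_0$ and makes such calls until $\Gamma\le2\vartheta M\eta$. It then stops if $2\vartheta M\eta\le\varepsilon$. Otherwise it halves $\eta$ and continues. The number $H$ of halvings is at most $1+\log_2(1+2\vartheta M\eta_0/\varepsilon)$.

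Initially $\Psi/\eta\le M$, as one sees by testing $\xi'=0$ and $-g\in\partial\Theta(0)$ when there is one answer per block. By the last inequality in (5.2), a halving raises $\Psi/\eta$ by at most $2\vartheta M$. Each call after the first $M$ lowers $\Psi/\eta$ by at least $1/7$. Just before such a call we have $\Gamma>0$, and (5.2) then gives $\Psi/\eta>-2M(1+dH)$. The total number of calls is therefore at most
$$M+1+7M\big(3+2(\vartheta+d)H\big).\qquad\square$$

**Theorem 5.2.** *As $\varepsilon\to0$,*
$$N_+(\varepsilon)=O(\varepsilon^{-1}\log\varepsilon^{-1})\ \text{ under (H3)},\qquad N_+(\varepsilon)=O(\varepsilon^{-1/2}\log\varepsilon^{-1})\ \text{ under (H4)}.$$

**Proof.** Choose $m=O(\varepsilon^{-1/\kappa})$ so that the error term in (4.5) is at most $\varepsilon/2$. We apply Proposition 5.1 to the function $\Phi$ of §4, with $M=3m+1$, accuracy $\varepsilon/2$ and $R=O(1)$. It must be shown that one basic call provides (5.1).

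For an ordinary block, $f_i(u,s)=w_i[\varphi(u)+\psi(s)]$. Let $z^0=(u^0,s^0)$ and $h^0=(r^0,v^0)$ be given. Fix any $t$, write $D=D_t$, and put
$$\tilde r=(r^0-D^*v^0)/w_i,\qquad\tilde s=s^0+Du^0 .$$
The call (1.1) with $r=p_t+\tilde r$ and $s=q_t-\tilde s$ returns $(u,v)$ satisfying
$$\tilde r+D^*v\in\partial\varphi(u),\qquad v\in\partial\psi(\tilde s-Du).$$
Set $z=(u,\tilde s-Du)$ and $h=w_i(\tilde r+D^*v,v)$. Then $h\in\partial f_i(z)$, and the value
$$f_i(z)=w_i[\varphi(u)+\langle v,\tilde s-Du\rangle-\psi^*(v)]$$
is known. The vectors
$$z-z^0=\big(u-u^0,\,-D(u-u^0)\big),\qquad h-h^0=\big(D^*(w_iv-v^0),\,w_iv-v^0\big)$$
are orthogonal. They are bounded independently of $m$, by (H1) and $w_i\le2$. Thus (5.1) holds with $R'=O(1)$. The endpoint block is handled in the same way with $J_e$ and weight $1$.

Proposition 5.1 yields $\hat\xi$ after $O(m\log\varepsilon^{-1})$ basic calls. By Theorem 4.3, the control $u^{\hat\xi}$ is $\varepsilon$-optimal. $\square$

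Define the *exponent* of a class of linear data to be the infimum of the numbers $\theta$ such that $N_+(\varepsilon)=O(\varepsilon^{-\theta})$ for each member of the class, whatever its dimensions.

**Corollary 5.3.** *For costs satisfying (H1), the exponents are as follows, and they are the same if $N_+$ is replaced by $N_-$.*

*(a) The exponent is $\infty$ under (H2).*

*(b) It is $1$ under (H3). It is already $1$ for data that are constant except for an affine $D_t$, and also for data that are constant except for a Lipschitz $q_t$.*

*(c) It is $1/2$ under (H4), and already $1/2$ for constant data.*

**Proof.** The lower bounds are Corollary 2.3, Theorem 2.4 and Theorem 3.3. The upper bounds are Theorem 5.2. $\square$

For smooth data, the commutator (4.3) is the only term in §4 that is not of second order. Theorem 3.3 shows that this loss belongs to the problem and not to the choice of kernel. For the data of that theorem, an error of order $m^{-\kappa}$ in (4.5) with $\kappa>1+9/\mu$ would lead, through Proposition 5.1, to fewer calls than any method can achieve.
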